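# Spectral Shrinkage Is Necessary for Joint Regression to Always Match Separate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Unconstrained Feature Model (UFM), a network trained on several outputs never has larger training MSE than equally regularized networks trained on one output each. Andriopoulos et al. [2026] derive this from a spectral formula for the MSE. We ask the converse: **(1)** must a feature model with this guarantee have a spectral formula? **(2)** which models other than the UFM have the guarantee? For any architecture, we show that the guarantee forces the span of the optimal features to be nested along the regularization path. For wide models with a penalty per neuron, we obtain an equivalence. The guarantee holds in all problems with one dominant output if and only if every single-output fit is a soft-thresholding of orthogonal components. Consequently, the UFM is the only smooth or strictly convex wide model with the guarantee, although there are others with corners. If the free features are merely required to be nonnegative, the guarantee holds only for samples of size at most three, and joint fitting can lose a sharp factor of 2. For two-layer ReLU networks with weight decay, it fails on almost every set of five or more inputs in dimension at least two.

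## 1 Introduction

A regression problem with $n$ targets can be given to one network with $n$ outputs or to $n$ networks with one output. Andriopoulos et al. [2026] compare these designs in the UFM, where the last-layer features are free variables. At regularization level $c$, the joint training MSE is the sum of $\min\{c,\cdot\}$ over the eigenvalues of the target covariance. The coordinate-wise MSE is the same sum over its diagonal entries. The Schur-Horn theorem then shows that the joint design never loses.

They also observe that the obvious argument does not prove this. A joint network can imitate the separate networks, so its objective is no larger, but the MSE is only one term of the objective. Their proof needs the spectral formula. We ask whether this is a feature of the proof or of the statement. Suppose that we know nothing about a feature model except that joint fitting never loses in it. What must the model look like?

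The answer is that it must perform spectral shrinkage. The idea is to add an output of very small variance. This output acts as a probe of the features learned for the other targets, and it detects any feature that is abandoned as the regularization decreases.

We make three contributions:

- For feature extractors of any depth and width, we give an identity for the effect of a weak extra output on the training MSE. It shows that the guarantee forces nested feature spans (Theorem 4.1).
- For wide models, we characterize exactly when joint fitting never loses with one dominant output (Theorem 5.1). No regularity of the set of neurons is assumed. A characterization of the UFM follows (Corollary 5.2).
- We decide the question for nonnegative free features, with a sharp constant, and for two-layer ReLU networks on generic inputs (Theorems 6.1 and 6.2).

All results are about the training MSE of global minimizers.

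## 2 Related work

### 2.1 Unconstrained feature models

The UFM and the Layer-Peeled Model are due to Mixon et al. [2022] and Fang et al. [2021]. Their minimizers under squared loss were found by Zhou et al. [2022] and, for regression, by Andriopoulos et al. [2024]. The closest result to ours is Theorem 4.2 of Andriopoulos et al. [2026], described above. We know of no earlier converse to it.

### 2.2 Multi-output networks with weight decay

Training a wide homogeneous layer with weight decay is a convex problem [Bach, 2017]. With several outputs it is a multi-task lasso [Shenouda et al., 2024]. We use this reduction. Nakhleh et al. [2024] show that one task among many is fitted approximately by ridge regression on the shared neurons, and the same mechanism underlies our weak output. Recent comparisons of joint and separate learning treat expected test error in linear models [Liu et al., 2026] and approximation under a bit budget [Dittrich et al., 2026], rather than regularized training error.

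### 2.3 Regularization paths and nonlinear spectral decompositions

The single-output conditions in Theorem 5.1 have a history. Efron et al. [2004] use a positive cone condition to obtain monotone lasso paths. Meinshausen et al. [2007] show that a diagonal dominance condition makes the lasso coincide with the Dantzig selector. Our geometric condition is a face-by-face form of the irrepresentable condition [Zhao and Yu, 2006].

Burger et al. [2016] derive orthogonal spectral decompositions for polyhedral regularizers from an assumption on minimal subgradients. They also show that the proximal path then equals the gradient flow. Bungert et al. [2021] extend this beyond polyhedra. The passage from geometry to spectral shrinkage in Theorem 5.1 is essentially theirs, and one step uses the composition criterion of Yu [2013]. What is new is that these properties are both necessary and sufficient for a comparison between joint and separate training.

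## 3 Setup and an integral formula for the training MSE

Fix $M\ge2$ training inputs. We regard each target coordinate $y_i$ and each feature $h_k$ as a vector in $\mathbb R^M$, with inner product $\langle u,v\rangle=M^{-1}\sum_j u_jv_j$ and norm $\|\cdot\|$. For weights and inputs we use the ordinary dot product and norm $|\cdot|$. We write $r_+$ and $r_-$ for the entrywise positive and negative parts of $r$. The output bias is not penalized, so we center all targets and features. The centering map is $\Pi$.

A *feature extractor* is a continuous map $\theta\mapsto(h_1(\theta),\dots,h_d(\theta))$ on a closed subset of a Euclidean space, together with a continuous penalty $\rho(\theta)\ge0$ whose sublevel sets are compact. For targets $Y=(y_1,\dots,y_n)$ and $\lambda>0$, let

$$V_\lambda(Y):=\min_{\theta,W}\ \sum_{i=1}^n\Big\|y_i-\sum_{k=1}^dW_{ik}h_k(\theta)\Big\|^2+\lambda\big(\rho(\theta)+\|W\|_F^2\big).\tag{1}$$

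This covers deep networks with weight decay $\lambda$. It also covers the UFM, whose regularization product is $c:=\lambda^2$. Let $\mathrm{MSE}(Y,\lambda)$ be the first term of (1) at a minimizer, and set

$$\mathrm{MSE}(\text{multi}):=\mathrm{MSE}(Y,\lambda),\qquad \mathrm{MSE}(\text{n-single}):=\sum_{i=1}^n\mathrm{MSE}(y_i,\lambda).$$

We call a model *safe* if $\mathrm{MSE}(\text{multi})\le\mathrm{MSE}(\text{n-single})$ for all $n$, $Y$ and $\lambda$. All proofs are in Appendix A.

**Lemma 3.1.** *For all but countably many $\lambda$, all minimizers of (1) have the same MSE. For $0<a<b$,*

$$\int_a^b\mathrm{MSE}(Y,\lambda)\,\frac{d\lambda}{\lambda^2}=\frac{V_a(Y)}a-\frac{V_b(Y)}b.\tag{2}$$

A *wide model* is specified by a compact set $\Phi$ of centered vectors, not all zero, which we call *neurons*. Its features are $h_k=s_k\varphi_k$ with $s_k\ge0$ and $\varphi_k\in\Phi$. Its penalty is $\rho=\sum_ks_k^2$, and its width is $d\ge nM$. The main examples are below.

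| Model | Neurons $\Phi$ |
|---|---|
| UFM | $\Pi h$ with $\lVert h\rVert\le1$ |
| Nonnegative UFM | $\Pi h$ with $h\ge0$ and $\lVert h\rVert\le1$ |
| Two-layer ReLU network with weight decay | $\Pi\big((\xi_j\cdot w)_+\big)_{j\le M}$ with $\lvert w\rvert\le1$, where $\xi_j=(x_j,1)$ |

Let $E=\operatorname{span}\Phi$. Target components orthogonal to $E$ add the same constant to both sides of every comparison, so in wide models we take targets in $E$.

The *feature body* is $A=\operatorname{conv}(\Phi\cup-\Phi)$. Let $J$ be the norm on $E$ with unit ball $A$, and let $B$ be the dual unit ball. The fitted values for a single output are

$$f_\lambda(y)=\arg\min_{f\in E}\ \|y-f\|^2+2\lambda J(f).$$

## 4 Adding a weak output to an arbitrary network

Let $S_\lambda(Y)$ be the span of all features of all minimizers of (1). Define $K_\theta v=\sum_k\langle h_k(\theta),v\rangle h_k(\theta)$. For a centered vector $z$, put

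$$\gamma_\lambda(z):=\max_\theta\ \big\langle z,\,K_\theta(K_\theta+\lambda I)^{-1}z\big\rangle,$$

where $\theta$ ranges over the minimizers for $Y$ at $\lambda$. Then $\gamma_\lambda(z)\ge0$, with equality exactly when $z\perp S_\lambda(Y)$.

**Theorem 4.1.** *For every feature extractor, all $Y$ and $z$, and all $0<a<b$, as $\varepsilon\to0$,*

$$\int_a^b\Big[\mathrm{MSE}\big((Y,\varepsilon z),\lambda\big)-\mathrm{MSE}(Y,\lambda)-\|\varepsilon z\|^2\Big]\frac{d\lambda}{\lambda^2}=\varepsilon^2\Big(\frac{\gamma_b(z)}b-\frac{\gamma_a(z)}a\Big)+o(\varepsilon^2).\tag{3}$$

*In particular, suppose that $S_b(Y)\not\subseteq S_a(Y)$. Then there is $z\in S_a(Y)+S_b(Y)$ such that, for every small $\varepsilon>0$,*

$$\mathrm{MSE}\big((Y,\varepsilon z),\lambda\big)>\mathrm{MSE}(Y,\lambda)+\|\varepsilon z\|^2\ge\mathrm{MSE}(Y,\lambda)+\mathrm{MSE}(\varepsilon z,\lambda)$$

*on a set of $\lambda\in[a,b]$ of positive measure.*

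In this situation the joint network does worse than a network that ignores the new output and predicts its mean. In a safe model, therefore, $S_\lambda(y)$ can only grow as $\lambda$ decreases. In particular it takes at most $M$ values along the entire path.

## 5 Joint-output versus coordinate-wise regression in wide models

The following is our main result.

**Theorem 5.1.** *For a wide model, the following are equivalent.*

(i) *(One dominant output.) $\mathrm{MSE}(\text{multi})\le\mathrm{MSE}(\text{n-single})$ in every two-output problem in which the separate model for the second output predicts its mean.*

(ii) *(Extra outputs never reduce the explained variance.) For all $n$, $Y$ and $\lambda$,*
$$\mathrm{MSE}(Y,\lambda)\le\mathrm{MSE}(y_1,\lambda)+\sum_{i\ge2}\|y_i\|^2.$$

(iii) *(Nested features.) $S_b(y)\subseteq S_a(y)$ for all $y$ and all $0<a<b$.*

(iv) *(Spectral shrinkage.) For every $y$ there are pairwise orthogonal vectors $u_1,\dots,u_m$ and numbers $t_1,\dots,t_m>0$ such that, for all $\lambda>0$,*
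$$f_\lambda(y)=\sum_{k=1}^m(t_k-\lambda)_+u_k,\qquad\text{and hence}\qquad\mathrm{MSE}(y,\lambda)=\sum_{k=1}^m\|u_k\|^2\min\{c,t_k^2\}.\tag{4}$$

(v) *(Refitting adds regularization.) $f_\mu(f_\lambda(y))=f_{\lambda+\mu}(y)$ for all $y$ and all $\lambda,\mu>0$.*

(vi) *(The fit is a Dantzig selector.) For all $y$ and $\lambda$, $J(f_\lambda(y))\le J(g)$ whenever $y-g\in\lambda B$.*

(vii) *(Geometry.) For every nonempty proper face $F$ of $A$, some hyperplane that supports $A$ and contains $F$ has its normal vector in $\operatorname{span}F$.*

*In particular, every safe wide model satisfies all seven conditions.*

Formula (4) has the same shape as the UFM formula of Andriopoulos et al. [2026, Theorem 3.1]. There it is the source of the comparison, and here it is a consequence of it.

Applied to a face that is a single point, condition (vii) gives a test that is easy to check:

$$\langle\varphi,\psi\rangle\le\|\varphi\|^2\qquad\text{for every extreme point }\varphi\text{ of }A\text{ and every }\psi\in A.\tag{5}$$

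**Corollary 5.2.** *Suppose that $A$ is strictly convex, or that it is smooth, meaning that each boundary point has a unique supporting hyperplane in $E$. Then the model is safe if and only if $A$ is a Euclidean ball in $E$. Equivalently, up to a rescaling of $\lambda$, the model is the UFM on the subspace $E$.*

For example, the feature body of a two-layer linear network is an ellipsoid. That network is safe exactly when the nonzero eigenvalues of the input covariance are equal.

The next result shows that the hypothesis of Corollary 5.2 cannot be dropped. It also shows that safety is strictly stronger than (i).

**Proposition 5.3.**

(i) *If the neurons are linearly independent, the model is safe if and only if they are pairwise orthogonal.*

(ii) *Suppose that $\dim E=2$ and that $\Phi$ lies on a circle centered at the origin. Then the conditions of Theorem 5.1 hold. The model is safe if and only if every open arc that avoids $\Phi\cup-\Phi$ spans at most $90^\circ$.*

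## 6 ReLU features

### 6.1 Nonnegative free features

The features produced by a ReLU layer are nonnegative, however expressive the earlier layers are. When the features are penalized directly, the idealization of such a network is the nonnegative UFM.

**Theorem 6.1.** *Consider the nonnegative UFM.*

(i) *The model is safe if and only if $M\le3$.*

(ii) *For all $n$, $Y$ and $\lambda$, $\mathrm{MSE}(\text{multi})\le2\,\mathrm{MSE}(\text{n-single})$.*

(iii) *For every $n\ge3$, $M>2n$ and $\lambda>0$, there are targets with*
$$\mathrm{MSE}(\text{multi})=2nc,\qquad\mathrm{MSE}(\text{n-single})\le\frac{nc}{1-2n/M}.$$

Thus the constant 2 is sharp. With three outputs and $1000$ samples, the ratio can exceed $1.98$.

### 6.2 Two-layer networks with weight decay

**Theorem 6.2.** *Let $D\ge2$ and $M\ge5$. For Lebesgue-almost every choice of inputs $x_1,\dots,x_M\in\mathbb R^D$, the wide two-layer ReLU network violates (5), and hence every condition of Theorem 5.1. For such inputs and every $\lambda>0$, there is a nonempty open set of two-output targets on which*
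$$\mathrm{MSE}(\text{multi})>\mathrm{MSE}(\text{n-single}).$$

## 7 Discussion

Identity (2) shows how much the imitation argument proves. In a wide model, let $\Delta(\lambda)=\sum_iV_\lambda(y_i)-V_\lambda(Y)$. Imitation gives $\Delta\ge0$, and $\Delta$ vanishes for large $\lambda$. Therefore

$$\int_a^\infty\big[\mathrm{MSE}(\text{n-single})-\mathrm{MSE}(\text{multi})\big]\frac{d\lambda}{\lambda^2}=\frac{\Delta(a)}a\ge0.\tag{6}$$

So joint fitting never loses on average over the regularization level. To never lose at any single level, the benefit of sharing $\Delta(\lambda)/\lambda$ must be monotone. A weak output benefits from the features of a dominant one. If such a feature disappears as $\lambda$ decreases, the benefit disappears with it, and (6) forces the joint MSE above the separate MSE in between.

Because our results concern worst-case targets, they do not contradict the experiments of Andriopoulos et al. [2026]. One entry there may deserve a second look. In the last Reacher row of their Table 5, $c$ exceeds every covariance eigenvalue, so both designs should predict the mean and have total MSE about $0.022$. The reported values are $0.0111$ (joint) and $0.0221$ (separate), as would happen if the first were averaged over the two coordinates and the second summed.

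## 8 Limitations

Theorem 5.1 completely classifies the wide models in which joint fitting never loses with one dominant output. For safety with arbitrary targets it gives a necessary condition. We decide safety for the models in Sections 5 and 6, but we do not classify all safe feature bodies with corners. For deep networks with weight decay in every layer, we prove only Theorem 4.1. We make no claim about test error or about the points that gradient descent reaches.

## 9 Conclusion

A guarantee that joint fitting never loses determines much of the structure of a feature model. In every architecture it forces nested features. In wide models it forces spectral shrinkage, and among smooth or strictly convex wide models it singles out the UFM. The guarantee is already lost when the features are required to be nonnegative.

## A Proofs

### A.1 Proofs of Lemma 3.1 and Theorem 4.1

*Proof of Lemma 3.1.* The function $\lambda\mapsto V_\lambda(Y)$ is a minimum of affine functions. It is therefore concave, locally Lipschitz, and differentiable outside a countable set. The value of $\rho(\theta)+\|W\|_F^2$ at any minimizer is a supergradient. At a point of differentiability, every minimizer thus has

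$$\mathrm{MSE}=V_\lambda-\lambda V_\lambda'=-\lambda^2(V_\lambda/\lambda)'.$$

Integration gives (2). □

*Proof of Theorem 4.1.* Fix $\lambda$. Let $U(\theta)$ be the objective in (1) minimized over $W$ alone, and let $Q(\theta)=\langle z,K_\theta(K_\theta+\lambda I)^{-1}z\rangle$. For fixed $\theta$, each row of $W$ solves its own ridge regression, and the optimal value for the target $z$ is $\|z\|^2-Q(\theta)$. Hence $U$ and $Q$ are continuous, and

$$V_\lambda(Y,\varepsilon z)=\min_\theta\ U(\theta)+\varepsilon^2\big(\|z\|^2-Q(\theta)\big).$$

Restricting $\theta$ to the minimizers of $U$ bounds this above by $V_\lambda(Y)+\varepsilon^2(\|z\|^2-\gamma_\lambda(z))$.

Now let $\theta_\varepsilon$ attain the minimum. Then $\lambda\rho(\theta_\varepsilon)\le U(\theta_\varepsilon)\le V_\lambda(Y)+\varepsilon^2\|z\|^2$. So $\theta_\varepsilon$ stays in a compact set as $\varepsilon\to0$, and its limit points minimize $U$. Thus $\limsup Q(\theta_\varepsilon)\le\gamma_\lambda(z)$. Since $U(\theta_\varepsilon)\ge V_\lambda(Y)$, we obtain

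$$V_\lambda(Y,\varepsilon z)-V_\lambda(Y)-\varepsilon^2\|z\|^2=-\varepsilon^2\gamma_\lambda(z)+o(\varepsilon^2).$$

Using this at $\lambda=a$ and $\lambda=b$ in (2) gives (3).

If $S_b(Y)\not\subseteq S_a(Y)$, take a vector in $S_b(Y)\setminus S_a(Y)$ and let $z$ be its component orthogonal to $S_a(Y)$. Then $\gamma_a(z)=0<\gamma_b(z)$, so (3) is positive for small $\varepsilon$. Finally, $\mathrm{MSE}(\varepsilon z,\lambda)\le\|\varepsilon z\|^2$, since otherwise setting $W=0$ would lower the objective. □

### A.2 Standard facts about wide models

**The convex problem.** Let $\Omega$ be the norm on $E^n$ whose unit ball is the convex hull of the points $(v_1\varphi,\dots,v_n\varphi)$ with $|v|\le1$ and $\varphi\in\Phi$. For $G=(g_1,\dots,g_n)$ we have $J(g_1)\le\Omega(G)\le\sum_iJ(g_i)$. The dual unit ball is

$$B_n=\Big\{R:\sum_i\langle r_i,\varphi\rangle^2\le1\ \text{ for all }\varphi\in\Phi\Big\}=\Big\{R:\sum_iv_ir_i\in B\ \text{ for all }|v|=1\Big\}.$$

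In particular, $\Omega$ depends on $\Phi$ only through $A$.

Let $w_k$ be the $k$-th column of $W$. Then $s_k^2+|w_k|^2\ge2s_k|w_k|$, with equality after a rescaling that preserves the output. By Carathéodory's theorem, $nM$ neurons suffice to attain $\Omega(G)$. So the least penalty of a network with fitted values $G$ is $2\Omega(G)$, and

$$V_\lambda(Y)=\min_G\ \sum_i\|y_i-g_i\|^2+2\lambda\Omega(G).$$

The minimizer is unique, and the residual $R=Y-G$ is the nearest point to $Y$ in $\lambda B_n$. Hence $G$ is continuous in $(Y,\lambda)$, vanishes for large $\lambda$, and tends to $Y$ as $\lambda\to0$. It is characterized by

$$R\in\lambda B_n,\qquad\sum_i\langle r_i,g_i\rangle\ge\lambda\Omega(G).\tag{7}$$

The first condition forces equality in the second. At the minimizer we therefore have

$$\sum_i\|y_i\|^2-\mathrm{MSE}(Y,\lambda)=\sum_i\|g_i\|^2+2\lambda\Omega(G).\tag{8}$$

We also have

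$$r_i\in\lambda B,\qquad\|r_i\|\le\|y_i\|,\tag{9}$$

where the inequality holds because row $i$ of $W$ could be set to zero.

For one output, put $\partial J(x)=\{q\in B:\langle q,x\rangle=J(x)\}$, which is a convex set. Then (7) reads

$$x=f_\lambda(y)\iff(y-x)/\lambda\in\partial J(x).\tag{10}$$

**Faces.** For $x\ne0$, let $F(x)$ be the unique face of $A$ whose relative interior contains $x/J(x)$ [Rockafellar, 1970, Theorem 18.2]. Let $C(x)$ be the closed cone over $F(x)$, and let $L(x)$ be its span. Set $C(0)=L(0)=\{0\}$. We use three elementary facts.

- **(F1)** The point $x$ is interior to $C(x)$ relative to $L(x)$, and all such interior points have the same face. If $x'$ is on the relative boundary, then $C(x')\subseteq C(x)$ and $\dim L(x')<\dim L(x)$.
- **(F2)** If $g\in C(x)$, then $\partial J(x)\subseteq\partial J(g)$. This is because a supporting hyperplane through a relative interior point of a face contains the face.
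- **(F3)** All $q\in\partial J(x)$ have the same orthogonal projection $p(x)$ onto $L(x)$, and it depends only on the face. Indeed, by (F2), $\langle q,\cdot\rangle=J$ on $C(x)$.

In this notation, condition (vii) says that $p(x)\in\partial J(x)$ for all $x$.

**Lemma A.1.** *In a wide model, $S_\lambda(y)=L(f_\lambda(y))$.*

*Proof.* Let $x=f_\lambda(y)$. A network is optimal exactly when $\sum_kw_ks_k\varphi_k=x$ and $\sum_k(s_k^2+w_k^2)=2J(x)$. If $x=0$, all features vanish. Otherwise

$$J(x)\le\sum_ks_k|w_k|\le\tfrac12\sum_k(s_k^2+w_k^2)=J(x).$$

So $s_k=|w_k|$, and $x/J(x)$ is a convex combination, with positive weights, of the points $\operatorname{sign}(w_k)\varphi_k$ with $s_k\ne0$. These points lie in $F(x)$, which gives $S_\lambda(y)\subseteq L(x)$.

Conversely, let $\varphi$ be an extreme point of $F(x)$. Such points belong to $\Phi\cup-\Phi$ and span $L(x)$. Since $x/J(x)$ is relatively interior, it equals $t\varphi+(1-t)\psi$ for some $t\in(0,1]$ and $\psi\in F(x)$. Write $\psi$ as a convex combination of at most $M-1$ extreme points of $F(x)$. This gives an optimal network with at most $M$ neurons, one of whose features is a nonzero multiple of $\varphi$. □

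### A.3 Proof of Theorem 5.1

We prove (i)⇒(iii)⇒(iv)⇒(v)⇒(vi)⇒(ii)⇒(i), and then treat (vii).

**(i)⇒(iii).** Suppose that $S_b(y)\not\subseteq S_a(y)$, and take $z\in E$ from Theorem 4.1. For small $\varepsilon$ we have $\varepsilon z\in aB$, so $f_\lambda(\varepsilon z)=0$ for all $\lambda\ge a$. The targets $(y,\varepsilon z)$ then violate (i) at some $\lambda\in[a,b]$.

**(iii)⇒(iv).** Write $f_\lambda=f_\lambda(y)$. By Lemma A.1, the subspaces $L(f_\lambda)$ are nested. So $(0,\infty)$ splits into finitely many intervals, possibly single points, on each of which $L(f_\lambda)$ is a fixed subspace $L$.

On such an interval $f_\lambda$ moves continuously inside $L$. By (F1) its face is locally constant, and hence constant. Projecting (10) onto $L$ and using (F3) gives $f_\lambda=P_Ly-\lambda p$, where $P_L$ is the orthogonal projection and $p\in L$ is fixed.

Let the intervals of positive length have endpoints $\infty=t_0>t_1>\dots>t_m>t_{m+1}=0$. Let $L_k$ and $p_k$ be the subspace and the vector on $(t_{k+1},t_k)$. Then $\{0\}=L_0\subseteq\dots\subseteq L_m$ and $p_0=0$. Continuity at $t_k$ gives

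$$u_k:=p_k-p_{k-1}=(P_{L_k}-P_{L_{k-1}})\,y/t_k.$$

Thus $u_k\in L_k\cap L_{k-1}^\perp$, so the $u_k$ are pairwise orthogonal. Summing gives $f_\lambda=\sum_{l\le k}(t_l-\lambda)u_l$ on $(t_{k+1},t_k)$, which proves the first formula in (4). Letting $\lambda\to0$ gives $y=\sum_kt_ku_k$, and the second formula follows.

**(iv)⇒(v).** Put $q_\lambda(y)=(y-f_\lambda(y))/\lambda=\sum_k\min\{1,t_k/\lambda\}u_k$. For $\lambda\le\mu$, orthogonality and (10) give

$$\langle q_\lambda(y),f_\mu(y)\rangle=\sum_k(t_k-\mu)_+\|u_k\|^2=\langle q_\mu(y),f_\mu(y)\rangle=J(f_\mu(y)).$$

Given $x$ and $q\in\partial J(x)$, apply this to $y=x+\lambda q$, for which $q_\lambda(y)=q$ by (10). Letting $\lambda\to0$ yields

$$\partial J(x)\subseteq\partial J(f_\mu(x))\qquad\text{for all }x\text{ and all }\mu>0.\tag{11}$$

We finish as in Yu [2013]. For any $y$, let $x=f_\lambda(y)$ and $g=f_\mu(x)$. Then $y-g=\lambda q+\mu q'$ with $q\in\partial J(x)\subseteq\partial J(g)$ and $q'\in\partial J(g)$. By convexity of $\partial J(g)$ and (10), $g=f_{\lambda+\mu}(y)$.

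**(v)⇒(vi).** As a Moreau envelope, $V_\lambda(y)$ has gradient $2(y-f_\lambda(y))$ in $y$. Its derivative in $\lambda$ is $2J(f_\lambda(y))$, since this is a continuous supergradient. Define $\Psi_\mu=(V_{\lambda+\mu}-V_\lambda)/(2\mu)$. By (v) and (10),

$$\nabla\Psi_\mu(y)=\frac{f_\lambda(y)-f_\mu(f_\lambda(y))}\mu\in B\qquad\text{for all }y.$$

Integrating along the segment from $y-g$ to $y$ gives $\Psi_\mu(y)-\Psi_\mu(y-g)\le J(g)$. Letting $\mu\to0$,

$$J(f_\lambda(y))-J(f_\lambda(y-g))\le J(g).$$

If $y-g\in\lambda B$, then $f_\lambda(y-g)=0$, and (vi) follows.

**(vi)⇒(ii).** Let $G$ be the joint fit, and let $x=f_\lambda(y_1)$. By (9), $y_1-g_1\in\lambda B$. Hence $J(g_1)\ge J(x)$ by (vi). Also $\|g_1\|\ge\|x\|$, because $y_1-x$ is the nearest point to $y_1$ in $\lambda B$. Applying (8) twice,

$$\sum_i\|y_i\|^2-\mathrm{MSE}(Y,\lambda)\ge\|g_1\|^2+2\lambda J(g_1)\ge\|x\|^2+2\lambda J(x)=\|y_1\|^2-\mathrm{MSE}(y_1,\lambda).$$

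**(ii)⇒(i).** If the second model predicts its mean, then $\mathrm{MSE}(y_2,\lambda)=\|y_2\|^2$.

**(iii) and (v) imply (vii).** Let $x\ne0$, $q\in\partial J(x)$ and $y=x+q$. Then $x=f_1(y)$. By (v), (iii) and Lemma A.1,

$$f_\mu(x)=f_{1+\mu}(y)\in L(x).$$

For small $\mu$, (F1) shows that $f_\mu(x)$ and $x$ have the same face. By (F2) they have the same subdifferential. So $(x-f_\mu(x))/\mu$ lies in $\partial J(x)\cap L(x)$, and it must equal $p(x)$.

**(vii)⇒(v).** We show by induction on $\dim L(x)$ that $f_\mu(x)\in C(x)$ for all $\mu$. By (F2) this gives (11), from which we deduced (v) above.

The case $x=0$ is clear. Otherwise let $p=p(x)$. By (vii) and (F2), $p\in\partial J(g)$ for all $g\in C(x)$. Let $s$ be the largest number with $x':=x-sp\in C(x)$. It is positive by (F1), and finite because $\langle p,\cdot\rangle\ge0$ on $C(x)$.

For $\mu\le s$, (10) gives $f_\mu(x)=x-\mu p\in C(x)$. For $\mu>s$, note that $x'$ is on the relative boundary of $C(x)$. By induction, $g:=f_{\mu-s}(x')\in C(x')\subseteq C(x)$. Then $x-g=sp+(\mu-s)q'$ with $p,q'\in\partial J(g)$, so $f_\mu(x)=g$. □

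### A.4 Proofs of Corollary 5.2 and Proposition 5.3

*Proof of Corollary 5.2.* If $A$ is a ball of radius $\kappa$, then (9) gives $\|r_i\|^2\le\min\{c/\kappa^2,\|y_i\|^2\}=\mathrm{MSE}(y_i,\lambda)$. So the model is safe.

Conversely, a safe model satisfies (5), which says that each extreme point is an outer normal to $A$ at that point. Suppose that $A$ is smooth. All extreme points of a proper face are then positive multiples of one normal vector, so the face is a single point. Hence, under either hypothesis, every boundary point of $A$ is extreme.

For boundary points $\varphi$ and $\psi$, (5) gives $\langle\varphi,\psi\rangle\le\min\{\|\varphi\|^2,\|\psi\|^2\}$. Equivalently,

$$\big|\,\|\varphi\|^2-\|\psi\|^2\big|\le\|\varphi-\psi\|^2.$$

So $\|\cdot\|^2$ has zero derivative along every Lipschitz curve in the boundary. If $\dim E\ge2$, such curves join any two boundary points, and $A$ is a ball. If $\dim E=1$, every $A$ is a ball. □

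**Lemma A.2.** *In a safe wide model, let $\varphi_1,\varphi_2$ be extreme points of $A$. If some $(q_1,q_2)\in B_2$ satisfies $\langle q_1,\varphi_1\rangle=\langle q_2,\varphi_2\rangle=1$, then $\varphi_1\perp\varphi_2$.*

*Proof.* Let $Y=(\varphi_1,\varphi_2)$. By duality $\Omega(Y)\ge2$, so $\Omega(Y)=J(\varphi_1)+J(\varphi_2)$. For any targets $Z$, $V_\lambda(Z)/\lambda\to2\Omega(Z)$ as $\lambda\to0$. Hence the function $\Delta(\lambda)/\lambda$ in (6) tends to $0$. It is nonnegative, and by safety it is nonincreasing. So $\Delta\equiv0$, and the separate fits together solve the joint problem.

By (5) and (10), the separate residuals for small $\lambda$ are $\lambda\varphi_i/\|\varphi_i\|^2$. This pair must lie in $\lambda B_2$. Testing it against $\varphi_1$ gives $1+\langle\varphi_1,\varphi_2\rangle^2/\|\varphi_2\|^4\le1$. □

*Proof of Proposition 5.3.* (i) For necessity, apply Lemma A.2 to two neurons and the corresponding vectors of the dual basis. For sufficiency, let $\alpha_{ik}=\langle y_i,\varphi_k\rangle/\|\varphi_k\|$. By orthogonality, the projection onto $\lambda B_n$ splits over the neurons, and

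$$\mathrm{MSE}(\text{multi})=\sum_k\min\Big\{\frac c{\|\varphi_k\|^2},\sum_i\alpha_{ik}^2\Big\}\le\sum_{k,i}\min\Big\{\frac c{\|\varphi_k\|^2},\alpha_{ik}^2\Big\}=\mathrm{MSE}(\text{n-single}).$$

(ii) After rescaling $\lambda$, the circle has radius one. Each proper face is a point of the circle, where the tangent supports $A$, or a chord, which spans $E$. So (vii) holds.

Suppose that no gap exceeds $90^\circ$. The map $\varphi\mapsto\varphi\otimes\varphi$ doubles angles and takes the unit circle to a circle centered at $I/2$. The image of $\Phi$ has no gap above $180^\circ$, so its convex hull contains $I/2$. Averaging the constraints that define $\lambda B_n$ gives $\mathrm{MSE}(\text{multi})\le2c$.

Since $B$ contains the unit disc, each target outside $\lambda B$ has separate MSE at least $c$. If there are two such targets, the comparison follows. If there is at most one, it follows from Theorem 5.1(ii).

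Now suppose that a gap above $90^\circ$ has endpoints $\varphi_1,\varphi_2$. They are independent because $\Phi$ spans $E$, and $\langle\varphi_1,\varphi_2\rangle<0$. Each neuron is $\alpha\varphi_1+\beta\varphi_2$ with $\alpha\beta\le0$, so $\alpha^2+\beta^2\le\|\alpha\varphi_1+\beta\varphi_2\|^2=1$. The basis dual to $\varphi_1,\varphi_2$ therefore lies in $B_2$. By Lemma A.2, the model is not safe. □

### A.5 Proof of Theorem 6.1

For centered $r\ne0$, the maximum of $\langle r,\Pi h\rangle$ over $h\ge0$ with $\|h\|\le1$ is $\|r_+\|$. It is attained only at $h=r_+/\|r_+\|$. Hence

$$B=\{r\text{ centered}:\ \|r_+\|\le1,\ \|r_-\|\le1\}.$$

**Part (i).** If $M=2$, then $\dim E=1$ and Corollary 5.2 applies. If $M=3$, the entry of a centered vector with the largest absolute value is balanced by the other two, so $\max\{\|r_+\|,\|r_-\|\}=\max_j|r_j|/\sqrt3$. Thus $B$ and $A$ are regular hexagons, and Proposition 5.3(ii) applies to the vertices of $A$.

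If $M\ge4$, let $r=(2,1,-\frac3{M-2},\dots,-\frac3{M-2})$ and $h=r_+/\|r_+\|$. Since $5>9/(M-2)$, we have $\|r_+\|>\|r_-\|$. So $\varphi=\Pi h$ is the unique maximizer of $\langle r,\cdot\rangle$ on $A$, and it is an extreme point. Condition (5) would require $h$ to be proportional to $\varphi_+$. But $(2,1)$ is not proportional to $(2-3/M,\,1-3/M)$.

**Part (ii).** By (9), each joint residual satisfies $\|r_i\|^2\le\min\{2c,\|y_i\|^2\}$. The separate residual either equals $y_i$ or lies on the boundary of $\lambda B$. Its squared norm is therefore at least $\min\{c,\|y_i\|^2\}$.

**Part (iii).** The vectors $a_k=\frac2n\mathbf 1-e_k$ form an orthonormal basis of $\mathbb R^n$. Since $n\ge3$, each has entries of both signs. Let $R$ be the $n\times M$ matrix whose first $2n$ columns are $\pm\lambda\sqrt M\,a_k$ and whose other columns vanish. Its rows are centered and have squared norm $2c$. For every unit vector $v$,

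$$\|(v^TR)_\pm\|^2=\lambda^2\sum_k(v\cdot a_k)^2=\lambda^2,$$

so $R\in\lambda B_n$.

For $l\le n$, let $v_l$ be the unit vector along $e_l+\delta\mathbf 1$. Choose $\delta>0$ so small that every nonzero column of $R$ has positive dot product with some $v_l$. Take the uncentered targets

$$Y^\circ=R+t\sum_{l=1}^nv_l\,(v_l^TR)_+.$$

For large $t$, the first $2n$ columns of $Y^\circ$ are entrywise positive and the others vanish. The centered targets are $R+G$, where $G=t\sum_lv_l\,\Pi(v_l^TR)_+$. We have $\Omega(G)\le tn\lambda$ and $\sum_i\langle r_i,g_i\rangle=tn\lambda^2$. By (7), $G$ is the joint fit, so $\mathrm{MSE}(\text{multi})=2nc$.

Now let $r$ be the separate residual for one centered target $y$. It is the nearest point to $y$ in the permutation-invariant set $\lambda B$. If $y_j\le y_k$ and $r_j>r_k$, exchanging $r_j$ and $r_k$ would give another point at least as near, which is impossible. Hence $r$ takes its minimum value $-m\le0$ on all of the last $M-2n$ samples.

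Let $\sigma=\sum_j(r_j)_+=\sum_j(r_j)_-$. At most $2n$ entries are positive, so $\sigma^2\le2nMc$ by Cauchy-Schwarz. Also $m\le\sigma/(M-2n)$. Therefore

$$\|r\|^2\le c+\frac{m\sigma}M\le c+\frac{2nc}{M-2n}=\frac c{1-2n/M}.$$

Summing over the outputs completes the proof. □

### A.6 Proof of Theorem 6.2

We assume (5) and reach a contradiction, discarding finitely many null sets of inputs along the way. First discard the inputs for which two norms $|\xi_j|$ coincide or some product $\xi_i\cdot\xi_j$ vanishes. Relabel so that $|\xi_1|>\dots>|\xi_M|$. Any two of the $\xi_j$ are linearly independent, since they are distinct and have last coordinate $1$.

Let $\varphi^w$ be the neuron with weight $w$. For centered $r$, put

$$T_r(w)=\sum_jr_j(\xi_j\cdot w)_+=M\langle r,\varphi^w\rangle.$$

Call $w$ *exposed* if it is the unique maximizer of some $|T_r|$ on the unit ball. In that case $\varphi^w$ is an extreme point of $A$, and (5) says that

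$$w\text{ maximizes }T_{\varphi^w}\text{ on the unit ball}.\tag{12}$$

**Step 1: Each pair of inputs gives an exposed weight.** For $i\ne j$, let $\delta_{ij}$ be the distance from $\xi_i$ to the segment $[0,\xi_j]$. Let $t\xi_j$ be the nearest point, and put $w_{ij}=(\xi_i-t\xi_j)/\delta_{ij}$. The nearest-point property gives $(\xi_j\cdot w_{ij})_+=t\,\xi_j\cdot w_{ij}$.

Take $r=e_i-e_j$. Whenever $|w|\le1$ and $T_r(w)>0$,

$$T_r(w)=\xi_i\cdot w-(\xi_j\cdot w)_+\le(\xi_i-t\xi_j)\cdot w\le\delta_{ij},$$

with equality throughout exactly at $w_{ij}$. Likewise, the maximum of $-T_r$ is $\delta_{ji}$.

Let $i<j$, and let $\alpha$ be the angle between $\xi_i$ and $\xi_j$. If $\alpha$ is obtuse, then $\delta_{ji}=|\xi_j|<|\xi_i|=\delta_{ij}$. If it is acute, then $\delta_{ji}=|\xi_j|\sin\alpha<|\xi_i|\sin\alpha\le\delta_{ij}$. So $w_{ij}$ is exposed.

**Step 2: That weight activates only input $i$.** Fix $x_i$ and $x_j$. This fixes $w=w_{ij}$ and $\eta=(\xi_i\cdot w)_++(\xi_j\cdot w)_+>0$. Write $\varphi=\varphi^w$. Since $D\ge2$, we can also fix a unit vector $v$ orthogonal to $\xi_i$ and $\xi_j$, and hence to $w$.

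For almost all choices of the other inputs, $\xi_l\cdot w\ne0$ for every $l\notin\{i,j\}$. Let $N$ be the set of those $l$ with $\xi_l\cdot w>0$. By (12), the derivative of $T_\varphi(w\cos s+v\sin s)$ vanishes at $s=0$. That is,

$$\sum_{l\in N}\Big[\xi_l\cdot w-\frac1M\Big(\eta+\sum_{m\in N}\xi_m\cdot w\Big)\Big](\xi_l\cdot v)=0.$$

For each fixed nonempty $N$, the left side is a polynomial in $(x_l)_{l\in N}$. Setting all these $\xi_l$ equal to $\xi=(x,1)$ turns it into

$$|N|\,(\xi\cdot v)\,\big[(1-|N|/M)\,\xi\cdot w-\eta/M\big].$$

The factor $\xi\cdot v$ is a nonzero affine function of $x$. The bracket is nonconstant, because $\xi_i\cdot w>\xi_j\cdot w$. So the polynomial is nonzero. By Fubini's theorem, after discarding a null set we have $N=\emptyset$.

Suppose that $\xi_j\cdot w>0$. Then $t=1$, so $w$ is parallel to $\xi_i-\xi_j$. Near $w$, the function $T_\varphi$ is linear with gradient $\varphi_i\xi_i+\varphi_j\xi_j$, where $\varphi_i,\varphi_j$ are entries of $\varphi$. By (12) this gradient is parallel to $w$, so $\varphi_i+\varphi_j=0$. But $\varphi_i+\varphi_j=(1-2/M)\eta>0$. Hence $\xi_j\cdot w\le0$, and

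$$\varphi^{w_{ij}}=\delta_{ij}\,\Pi e_i\qquad\text{for all }i<j.$$

**Step 3: All angles but one are obtuse.** A ray from the origin contains at most one extreme point of $A$. So $\delta_{ij}$ is the same for all $j>i$.

For fixed $x_i$ and $0<\delta<|\xi_i|$, the set of $x_k$ with $\delta_{ik}=\delta$ is null. Indeed, each such $x_k$ satisfies one of the nontrivial polynomial equations

$$|\xi_i-\xi_k|^2=\delta^2,\qquad(\xi_i\cdot\xi_k)^2=(|\xi_i|^2-\delta^2)|\xi_k|^2.$$

Outside a null set, then, $\delta_{ij}=\delta_{ik}$ with $j\ne k$ forces both to equal $|\xi_i|$. For $i\le M-2$ there are at least two indices above $i$. Consequently $\xi_i\cdot\xi_j<0$ for every pair of distinct indices, except possibly $\{M-1,M\}$.

**Step 4: A contradiction.** Put $\hat\xi_j=\xi_j/|\xi_j|$. These vectors have positive last coordinates, so

$$\sum_{1\le i<j\le3}|\hat\xi_i+\hat\xi_j|^2=3+|\hat\xi_1+\hat\xi_2+\hat\xi_3|^2>3.$$

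Choose $i<j\le3$ with $|\hat\xi_i+\hat\xi_j|>1$, and let $\{k,l\}=\{M-1,M\}$. Since $M\ge5$, the two pairs are disjoint. By Step 3, each vector in either pair makes an obtuse angle with every input outside its own pair.

Consider centered vectors $r$ supported on these four indices, with $r_i,r_j>0>r_k,r_l$. Set

$$\zeta=r_i\xi_i+r_j\xi_j,\qquad\zeta'=|r_k|\xi_k+|r_l|\xi_l.$$

At $r_i=-r_k=1/|\xi_i|$ and $r_j=-r_l=1/|\xi_j|$, the length $|\zeta|$ exceeds all four numbers $|r_m||\xi_m|$. This persists nearby. Varying $r_i$ and $r_j$ with their sum fixed changes $|\zeta|$ but not $\zeta'$. So there is a nonempty open set of such $r$ on which, in addition, $|\zeta|-|\zeta'|$ has a constant nonzero sign. If the sign is negative, exchange the two pairs and replace $r$ by $-r$. On this open set we then have

$$|\zeta|>|\zeta'|,\qquad|\zeta|>\max_m|r_m||\xi_m|.$$

For $|w|\le1$,

$$|T_r(w)|\le\max\big\{\zeta\cdot w,\ \zeta'\cdot w,\ \max_m|r_m||\xi_m|\big\}.$$

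At $w=\zeta/|\zeta|$, every input outside $\{i,j\}$ has negative preactivation. Both $i$ and $j$ have positive preactivation, since otherwise $|\zeta|=\zeta\cdot w\le\max_m|r_m||\xi_m|$. So $T_r(w)=|\zeta|$, and $w$ is exposed.

Let $\Gamma$ be the Gram matrix of $\xi_i,\xi_j$, and let $Z=I_2-\mathbf 1\mathbf 1^T/M$. The entries of $\varphi=\varphi^w$ satisfy

$$(\varphi_i,\varphi_j)^T=Z\Gamma\,(r_i,r_j)^T/|\zeta|.$$

By (12), $\varphi_i\xi_i+\varphi_j\xi_j$ is parallel to $\zeta$. Thus $(r_i,r_j)^T$ is an eigenvector of $Z\Gamma$. These vectors fill an open subset of $\mathbb R^2$, so $Z\Gamma$ is a multiple of the identity. Then $\Gamma$ is a multiple of $Z^{-1}$, whose diagonal entries are equal. This contradicts $|\xi_i|\ne|\xi_j|$.

Hence (5) fails for almost all inputs, and so does Theorem 5.1(i). This gives two targets and a value of $\lambda$ with $\mathrm{MSE}(\text{multi})>\mathrm{MSE}(\text{n-single})$. Multiplying $(Y,\lambda)$ by $s>0$ multiplies both errors by $s^2$, so every $\lambda$ occurs. Both errors are continuous in $Y$, so the set of such targets is open. □
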